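\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Skewness of von Neumann Entropy over the Bures-Hall Ensemble\\ by Induction on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the von Neumann entropy of a random bipartite state drawn from the Bures-Hall ensemble. Wei, Huang, and Wei obtained its third cumulant in closed form by integrating correlation kernels and cancelling many nested polygamma sums. We give a short and elementary proof of their formula, valid for all subsystem dimensions $m\leq n$. An identity of rational functions, proved by counting degrees, relates the cumulants of four neighboring ensembles, and the formula follows by induction on $m$. The known mean and variance are proved along the way. No correlation kernels or polygamma sums occur.
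\end{abstract}

\section{Introduction}
The Bures-Hall ensemble~\cite{Hall,SZ,SK} is a standard model of a generic state of a bipartite quantum system, and the cumulants of the von Neumann entropy describe how entangled such a state is likely to be. The first three cumulants are known exactly. The mean was conjectured in~\cite{SK} and proved in~\cite{WeiMean}, the variance was found in~\cite{WeiVar}, and the third cumulant, which determines the skewness, is due to Wei, Huang, and Wei~\cite{WHW}. The purpose of this paper is to prove the last of these results by elementary means.

Let the two subsystems have dimensions $m\leq n$. Over the Bures-Hall ensemble, the eigenvalues $\lambda_i\geq0$ of the reduced density matrix of the smaller subsystem have the density
\begin{equation}\label{eq:BH}
f(\boldsymbol{\lambda})\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{1\leq i<j\leq m}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_{i=1}^m\lambda_i^{\alpha},\qquad \alpha=n-m-\frac12 .
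\end{equation}
This is a probability density for every real $\alpha>-1$, so we allow any real $n>m-1/2$. The von Neumann entropy is
\begin{equation}\label{eq:S}
S=-\sum_{i=1}^m\lambda_i\ln\lambda_i ,
\end{equation}
and its $j$-th cumulant is denoted by $\kappa_j$.

The derivation of $\kappa_3$ in~\cite{WHW} starts from the Pfaffian correlation functions of~\cite{FK}, whose kernels are built from Meijer G-functions. Integrating them produces nested sums, which are reduced to eighteen types of polygamma sums. These are then cancelled against each other with the help of more than twenty summation identities. A method that avoids such sums is available for the Hilbert-Schmidt ensemble~\cite{HW}. For the Bures-Hall ensemble, the mean has since been rederived from a recurrence for spectral moments~\cite{WHW26}, and by Huang, Wei, Wei, and Forrester~\cite{HWWF} from the B-Toda lattice equation. The latter work is the closest to ours. It combines a bilinear equation for the partition function with a rescaling of the trace to obtain a difference equation in $m$. It also proposes this as a route to higher cumulants, which it discusses mainly for the Hilbert-Schmidt ensemble. We know of no earlier proof of the formula for $\kappa_3$ other than that of~\cite{WHW}.

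We follow the general strategy of~\cite{HWWF}, with two changes that make the third order short enough to do by hand. First, in place of the B-Toda equation we use a bilinear identity that is linear in the traces and involves only two values of $n$. Second, we use variables in which the two sides of this identity are values of one and the same function. The induction step then comes down to divided differences of $t$, $t^2$, and $t^3$. The closed forms entering the induction are those found in~\cite{SK,WeiVar,WHW}, but no result of these papers is assumed.

Section~\ref{sec:main} states the cumulant formulas and the recurrence behind them. Section~\ref{sec:proof} proves both.

\section{Main Result and a Recurrence in the Dimension}\label{sec:main}
\subsection{Exact cumulant formulas}
The polygamma functions $\psi_j(z)=(\mathrm{d}/\mathrm{d}z)^{j+1}\ln\Gamma(z)$ obey the shift relations
\begin{equation}\label{eq:psi}
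\psi_0(z+1)-\psi_0(z)=\frac1z,\qquad \psi_1(z+1)-\psi_1(z)=-\frac1{z^2},\qquad \psi_2(z+1)-\psi_2(z)=\frac2{z^3}.
\end{equation}
Throughout, we write
\begin{equation}
d=mn-\frac{m^2}{2}.
\end{equation}
The main result is the formula~\eqref{eq:k3} of~\cite{WHW}. We state it together with the mean and the variance, since the three are proved at once.

\begin{prop}\label{p:main}
For every integer $m\geq1$ and every real $n>m-1/2$, the first three cumulants of the entropy~\eqref{eq:S} under the density~\eqref{eq:BH} are
\begin{align}
\kappa_1&=\psi_0(d+1)-\psi_0\Big(n+\frac12\Big),\label{eq:k1}\\
\kappa_2&=-\psi_1(d+1)+\frac{2n(2n+m)-m^2+1}{2n(2mn-m^2+2)}\,\psi_1\Big(n+\frac12\Big),\label{eq:k2}\\
\kappa_3&=\psi_2(d+1)+a_1\psi_2\Big(n+\frac12\Big)+a_2\psi_1\Big(n+\frac12\Big),\label{eq:k3}
\end{align}
where
\begin{align}
a_1&=\frac{4m^2-8mn-4n^2-7}{(2mn-m^2+2)(2mn-m^2+4)},\\
a_2&=\frac{2(m^2-1)\big((m-2n)^2-1\big)(-2m^2+4mn-12n^2+7)}{n(2mn-m^2+2)^2(2mn-m^2+4)(4n^2-1)}.
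\end{align}
\end{prop}

For $m\geq2$ these formulas give the skewness $\kappa_3/\kappa_2^{3/2}$.

\subsection{Recurrence among four ensembles}
As usual~\cite{SK,WeiMean,WeiVar,WHW}, we remove the trace constraint. By the \emph{ensemble $(m,n)$} we mean the density
\begin{equation}\label{eq:h}
h(\boldsymbol{x})\propto\prod_{1\leq i<j\leq m}\frac{(x_i-x_j)^2}{x_i+x_j}\prod_{i=1}^m x_i^{\alpha}\e^{-x_i},\qquad x_i>0,
\end{equation}
with $\alpha$ as in~\eqref{eq:BH}. For a real constant $c$, put
\begin{equation}
\theta=\sum_{i=1}^m x_i,\qquad T=\sum_{i=1}^m x_i\ln x_i,\qquad Y=T-c\,\theta .
\end{equation}
All their moments are finite, because $(x_i-x_j)^2/(x_i+x_j)\leq x_i+x_j$. The cumulants $k_j$ of $Y$ are collected in
\begin{equation}
K(s)=\ln\E\big[\e^{sY}\big]=\sum_{j\geq1}k_j\frac{s^j}{j!}.
\end{equation}
Here and below, every series in $s$ is a formal power series. We also admit the empty ensemble $m=0$, for which $d$, $\theta$, $T$, and $K$ are zero.

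Given $m\geq1$ and $n>m-1/2$, set
\begin{equation}\label{eq:rlp}
r=2n+1,\qquad l=r-m,\qquad p=ml,
\end{equation}
and note that $l>m$. To each of the two values $t=m$ and $t=l$ we attach a pair of ensembles, labelled $+$ and $-$, as in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{The two pairs of ensembles, with the exponent of $x_i$ in terms of $\alpha=n-m-1/2$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|cc}
\hline
 & ensemble $+$ & exponent & ensemble $-$ & exponent\\
\hline
$t=m$ & $(m,n+1)$ & $\alpha+1$ & $(m,n)$ & $\alpha$\\
$t=l$ & $(m+1,n+1)$ & $\alpha$ & $(m-1,n)$ & $\alpha+1$\\
\hline
\end{tabular}
\end{table}

The point of this labelling is that the parameters $d$ and $n$ of the ensembles are given in both rows by the same expressions,
\begin{equation}\label{eq:par}
2d_\pm=p\pm t,\qquad 2n_\pm=r\pm1 .
\end{equation}

\begin{prop}\label{p:rec}
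Let $m\geq1$ and $n>m-1/2$, and use the same constant $c$ in all four ensembles of Table~\ref{tab}. Then the series
\begin{equation}\label{eq:Phi}
\Phi(s)=K_+(s)+K_-(s)+\ln\Big(1+\frac{s}{t}\big(K_+'(s)-K_-'(s)\big)\Big)
\end{equation}
is the same for $t=m$ and for $t=l$.
\end{prop}

With $q_j=(k_j^+-k_j^-)/t$, the argument of the logarithm is $1+q_1s+q_2s^2+q_3s^3/2+\cdots$. The coefficients $\Phi_j$ of $s^j/j!$ in~\eqref{eq:Phi} therefore begin with
\begin{equation}\label{eq:Phi123}
\begin{aligned}
\Phi_1&=\sum_\pm\Big(1\pm\frac1t\Big)k_1^\pm,\\
\Phi_2&=\sum_\pm\Big(1\pm\frac2t\Big)k_2^\pm-q_1^2,\\
\Phi_3&=\sum_\pm\Big(1\pm\frac3t\Big)k_3^\pm-6q_1q_2+2q_1^3 .
\end{aligned}
\end{equation}
Since $1+j/l\neq0$, the equations $\Phi_j|_{t=m}=\Phi_j|_{t=l}$ for $j=1,2,3$ successively determine $k_1,k_2,k_3$ of the ensemble $(m+1,n+1)$ from those of the other three ensembles. To prove a formula for these cumulants, it is thus enough to check it for $m=0,1$ and to check that it solves the three equations.

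\section{Calculation of the Cumulants}\label{sec:proof}
In Section~\ref{sec:conv} we translate Proposition~\ref{p:main} into a statement about $Y$. In Section~\ref{sec:ind} we deduce that statement from Proposition~\ref{p:rec}, which is proved in Section~\ref{sec:rec}.

\subsection{Moment conversion and the trace}\label{sec:conv}
Let $m\geq1$. The substitution $x_i=\theta\lambda_i$ factorizes~\eqref{eq:h} into~\eqref{eq:BH} and the gamma density $\theta^{d-1}\e^{-\theta}/\Gamma(d)$. Hence $\theta$ is independent of $S$, and $T=\theta(\ln\theta-S)$. Introduce
\begin{equation}
U=T-\psi_0\Big(n+\frac12\Big)\theta,\qquad u=2d,\qquad \nu=2n,
\end{equation}
and the quantities
\begin{equation}
V=v\,\psi_1\Big(n+\frac12\Big),\qquad W=w_1\psi_1\Big(n+\frac12\Big)+w_2\psi_2\Big(n+\frac12\Big),
\end{equation}
where
\begin{equation}\label{eq:vw}
v=\frac{u(\nu^2+u+1)}{4\nu},\qquad
w_1=\frac u\nu\Big(\frac{3\nu^2}{2}+4+3u-\frac{u(u+2)}{\nu^2-1}\Big),\qquad
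w_2=\frac{u(\nu^2+7+4u)}{8}.
\end{equation}

\begin{lemma}\label{l:conv}
For given $m\geq1$ and $n>m-1/2$, the formulas \eqref{eq:k1}--\eqref{eq:k3} hold if and only if the first three cumulants of $U$ are $0$, $V$, $W$.
\end{lemma}

\begin{proof}
Write $(d)_j=\Gamma(d+j)/\Gamma(d)$. Absorbing $\theta^j$ into the gamma density gives
\begin{equation}
\E[U^j]=(d)_j\,\E[Z_j^j],\qquad Z_j=\ln\theta_j-S-\psi_0\Big(n+\frac12\Big),
\end{equation}
where $\theta_j$ is a gamma variable of shape $d+j$ independent of $S$. The $i$-th cumulant of $\ln\theta_j$ is $\psi_{i-1}(d+j)$. The case $j=1$ shows that $\E[U]=0$ is equivalent to~\eqref{eq:k1}.

Assume this, so that $\E[U^2]$ and $\E[U^3]$ are cumulants, and put $\xi=1/(d+1)$, $\eta=1/(d+2)$. By~\eqref{eq:psi}, $Z_2$ has mean $\xi$ and variance $\psi_1(d+1)+\kappa_2-\xi^2$, while the first three cumulants of $Z_3$ are
\[
\xi+\eta,\qquad \psi_1(d+1)+\kappa_2-\xi^2-\eta^2,\qquad \psi_2(d+1)-\kappa_3+2\xi^3+2\eta^3 .
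\]
Since $(\xi+\eta)^3-3(\xi+\eta)(\xi^2+\eta^2)+2(\xi^3+\eta^3)=0$, we obtain
\begin{align}
\E[U^2]&=(d)_2\big(\psi_1(d+1)+\kappa_2\big),\label{eq:U2}\\
\E[U^3]&=(d)_3\big(\psi_2(d+1)-\kappa_3\big)+\frac{6(u+3)}{u+2}\,\E[U^2].\label{eq:U3}
\end{align}
Here $(d)_2=u(u+2)/4$ and $(d)_3=u(u+2)(u+4)/8$, with $u=2mn-m^2$. By~\eqref{eq:U2}, $\E[U^2]=V$ is equivalent to~\eqref{eq:k2}. Next, $w_2=-(d)_3\,a_1$, and with $N=\nu^2-1$ we have
\begin{align*}
\frac{6(u+3)}{u+2}\,v-w_1&=\frac u\nu\Big(\frac{3N}{2(u+2)}-\frac{3u+2}{2}+\frac{u(u+2)}{N}\Big)\\
&=\frac{u\,\big(u(u+2)-N\big)(2u+4-3N)}{2\nu(u+2)N}=(d)_3\,a_2,
\end{align*}
because $u(u+2)-N=(m^2-1)\big((2n-m)^2-1\big)$. So when $\E[U^2]=V$, equation~\eqref{eq:U3} shows that $\E[U^3]=W$ is equivalent to~\eqref{eq:k3}.
\end{proof}

We also need the dependence of the cumulants of $Y$ on $c$. At fixed $\boldsymbol\lambda$ one has $\theta\,\partial Y/\partial\theta=Y+\theta$. Integration by parts against the gamma density, with no boundary terms since $d>0$, gives $\E[(\theta-d)Y^j]=j\,\E[(Y+\theta)Y^{j-1}]$ for $j\geq0$. Multiplying by $s^j/j!$ and summing, we find
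\begin{equation}\label{eq:trace}
\E\big[\theta\,\e^{sY}\big]=\frac{d+sK'(s)}{1-s}\,\e^{K(s)},
\end{equation}
which holds trivially for $m=0$ as well.

Now write $Y=U+b\,\theta$, that is, $b=\psi_0(n+1/2)-c$. Then~\eqref{eq:trace} says that $\partial_bK=s(d+sK')/(1-s)$, whose first three coefficients are
\[
\partial_bk_1=d,\qquad \partial_bk_2=2(d+k_1),\qquad \partial_bk_3=6(d+k_1+k_2).
\]
The solution of this system with the values $0,V,W$ at $b=0$ is
\begin{equation}\label{eq:claim}
k_1=db,\qquad k_2=V+d(2b+b^2),\qquad k_3=W+6bV+d(6b+9b^2+2b^3).
\end{equation}
A solution is determined by its value at any one point. By Lemma~\ref{l:conv}, Proposition~\ref{p:main} for a given $(m,n)$ is therefore equivalent to~\eqref{eq:claim} for one value of $b$, and also to~\eqref{eq:claim} for all $b$.

\subsection{Induction on the dimension}\label{sec:ind}
We prove~\eqref{eq:claim} by induction on $m$, for all admissible $n$ at once. For $m=0$, where we take $n>1/2$, both sides of~\eqref{eq:claim} vanish. For $m=1$ we have $S=0$. In this case $d+1=n+1/2$, the fraction in~\eqref{eq:k2} equals $1$, $a_1=-1$, and $a_2=0$, so \eqref{eq:k1}--\eqref{eq:k3} hold.

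Let $m\geq1$ and $n>m-1/2$, and assume~\eqref{eq:claim} in dimensions $m-1$ and $m$. We must prove it for the ensemble $(m+1,n+1)$. Choose
\[
c=\psi_0\Big(\frac r2\Big)+\frac1r ,
\]
so that $b_\pm=\pm1/r$ by~\eqref{eq:psi}. For the rest of this subsection, $k_j^\pm$ denotes the right-hand sides of~\eqref{eq:claim}, evaluated according to~\eqref{eq:par} at
\[
u_\pm=p\pm t,\qquad \nu_\pm=r\pm1,\qquad b_\pm=\pm\frac1r,
\]
and $q_j$, $\Phi_j$ are formed from these values. By the uniqueness noted after~\eqref{eq:Phi123}, it suffices to show that each of $\Phi_1,\Phi_2,\Phi_3$ takes equal values at $t=m$ and $t=l$.

\paragraph{Divided differences.}
For a function $g$ of $t$, let $\br{g}=(g(m)-g(l))/(m-l)$. Our goal is $\br{\Phi_j}=0$. On $\{m,l\}$ the function $\bar t=r-t=p/t$ exchanges the two points, so
\begin{equation}\label{eq:dd}
\br1=0,\qquad\br t=1,\qquad\br{t^2}=r,\qquad\br{t^3}=r^2-p,\qquad\br{\bar t^{\,i}}=-\br{t^i}.
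\end{equation}
For any constant $j$, abbreviate $\br{g_\pm}_j=\br{(1\pm j/t)\,g_\pm}$. Expanding the powers of $u_\pm=p\pm t$ and applying~\eqref{eq:dd} gives
\begin{equation}\label{eq:u}
\br{u_\pm}_j=\pm(1-j),\qquad \br{u_\pm^2}_j=r\pm\big(j+(2-j)p\big),\qquad \br{u_\pm^3}_3=3r(p+1)\pm(r^2+8p).
\end{equation}
As $\nu_\pm$ does not depend on $t$, the first two of these and~\eqref{eq:vw} yield
\begin{equation}\label{eq:v}
\br{v_\pm}_j=\frac14\Big(1\pm(1-j)\nu_\pm\pm\frac{(2-j)p}{\nu_\pm}\Big).
\end{equation}
From~\eqref{eq:claim} we read off
\begin{equation}\label{eq:q}
q_1=\frac{\bar t}{r},\qquad q_2=\frac{V_+-V_-}{t}+\frac{2\bar t}{r}+\frac1{r^2}.
\end{equation}
The polygamma functions in $V_\pm$ and $W_\pm$ do not depend on $t$ either. They will enter only through the differences
\begin{equation}\label{eq:jump}
\psi_1\Big(\frac r2+1\Big)-\psi_1\Big(\frac r2\Big)=-\frac4{r^2},\qquad
\psi_2\Big(\frac r2+1\Big)-\psi_2\Big(\frac r2\Big)=\frac{16}{r^3}.
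\end{equation}

\paragraph{First and second order.}
Since $k_1^\pm=\pm u_\pm/(2r)$ and $\br{u_\pm}_1=0$, we have $\br{\Phi_1}=0$. Next, $\br{v_\pm}_2=\mp r/4$ and $\br{u_\pm}_2=\mp1$, so
\[
\br{\Phi_2}=\sum_\pm\br{V_\pm}_2+\sum_\pm\Big(\pm\frac1r+\frac1{2r^2}\Big)\br{u_\pm}_2-\frac{\br{\bar t^{\,2}}}{r^2}=\frac1r-\frac2r+\frac1r=0 .
\]

\paragraph{Third order.}
The quantity $V_\pm$ enters $\Phi_3$ through $k_3^\pm$ and through $-6q_1q_2$, with total coefficient
\[
\pm\frac6r\Big(1\pm\frac3t-\frac{\bar t}{t}\Big)=\pm\frac{12}{r}\Big(1\pm\frac{j_\pm}{t}\Big),\qquad j_\pm=\frac{3\mp r}{2}.
\]
Hence \eqref{eq:Phi123}, \eqref{eq:claim}, and~\eqref{eq:q} give
\begin{equation}\label{eq:third}
\br{\Phi_3}=\sum_\pm\Big(\br{W_\pm}_3\pm\frac{12}{r}\br{V_\pm}_{j_\pm}\Big)
+\sum_\pm\Big(\pm\frac3r+\frac9{2r^2}\pm\frac1{r^3}\Big)\br{u_\pm}_3
+\frac{\br{2\bar t^{\,3}-12r\bar t^{\,2}-6\bar t\,}}{r^3}.
\end{equation}
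By~\eqref{eq:u},
\[
\br{u_\pm}_3=\mp2,\qquad \br{u_\pm^2}_3=r\pm(3-p),\qquad \br{u_\pm^3+2u_\pm^2}_3=(r\pm2)(3p+3\pm r).
\]
Also $\nu_\pm^2-1=r(r\pm2)$, $1-j_\pm=\pm\nu_\mp/2$, and $2-j_\pm=\pm\nu_\pm/2$. Writing $A=r^2+p+1$, we obtain from~\eqref{eq:v} and~\eqref{eq:vw}
\begin{align*}
\br{v_\pm}_{j_\pm}&=\frac14\Big(1+\frac{r^2-1}{2}+\frac p2\Big)=\frac A8,\\
\br{w_{1,\pm}}_3&=\frac1{\nu_\pm}\Big(\mp(3\nu_\pm^2+8)+3r\pm3(3-p)-\frac{3p+3\pm r}{r}\Big)
=\frac1{\nu_\pm}\Big(\mp3A-\frac{3A}r\Big)=\mp\frac{3A}{r},\\
\br{w_{2,\pm}}_3&=\frac18\Big(\mp2(\nu_\pm^2+7)+4r\pm4(3-p)\Big)=\mp\frac{r^2+2p+2}{4}.
\end{align*}
In the first sum of~\eqref{eq:third}, the coefficients of $\psi_1$ are thus $\mp3A/(2r)$, and those of $\psi_2$ are $\mp(r^2+2p+2)/4$. By~\eqref{eq:jump}, this sum equals
\[
\frac{6A-4(r^2+2p+2)}{r^3}=\frac{2r^2-2p-2}{r^3}.
\]
The second sum equals $-(12r^2+4)/r^3$, and by~\eqref{eq:dd} the last term equals $(10r^2+2p+6)/r^3$. Therefore
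\[
r^3\br{\Phi_3}=(2r^2-2p-2)-(12r^2+4)+(10r^2+2p+6)=0 ,
\]
which completes the induction step.

\subsection{Derivation of the recurrence}\label{sec:rec}
It remains to prove Proposition~\ref{p:rec}. For a set $I$ of indices, put
\[
\theta_I=\sum_{i\in I}x_i,\qquad x_I=\prod_{i\in I}x_i,\qquad B_I=\prod_{\substack{i,j\in I\\ i<j}}\frac{(x_i-x_j)^2}{x_i+x_j}.
\]

\begin{lemma}\label{l:id}
Let $m\geq1$. With $J$ running over subsets of $\{1,\dots,2m\}$ and $I$ denoting the complement of $J$,
\begin{equation}\label{eq:id}
\sum_{|J|=m-1}(\theta_I-\theta_J)\,x_JB_IB_J=\sum_{|J|=m}(\theta_J-\theta_I)\,x_JB_IB_J .
\end{equation}
\end{lemma}

Once integrated, \eqref{eq:id} is a bilinear equation for Bures partition functions of the kind familiar from the B-Toda and related lattices~\cite{CHHL,CHLZ}, and we claim no novelty for it. The proof below uses induction and a degree count, in the manner of Hirota's verification of multi-soliton solutions~\cite{Hirota}.

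\begin{proof}
Let $R_m$ be the left side minus the right side, that is, the sum of $(\theta_I-\theta_J)x_JB_IB_J$ over $|J|\in\{m-1,m\}$. It is symmetric in $x_1,\dots,x_{2m}$, and each term is homogeneous of degree $m^2+1$. For $m=1$,
\[
R_1=(x_1-x_2)^2+(x_1-x_2)x_2+(x_2-x_1)x_1=0 .
\]
Let $m\geq2$, assume $R_{m-1}=0$, and set $x_{2m-1}=x_{2m}=y$. The terms in which these two indices both lie in $I$, or both in $J$, vanish. In the other terms $y$ cancels from $\theta_I-\theta_J$, and we get
\[
R_m\big|_{x_{2m-1}=x_{2m}=y}=2y\prod_{i=1}^{2m-2}\frac{(x_i-y)^2}{x_i+y}\;R_{m-1}=0 .
\]
The symmetric polynomial $P=R_m\prod_{i<j}(x_i+x_j)$ is therefore divisible by $\Delta=\prod_{i<j}(x_i-x_j)$. The quotient is antisymmetric, so $\Delta^2$ divides $P$. If $P$ were nonzero, comparing degrees would give $m^2+1\geq\binom{2m}{2}=2m^2-m$, which is false for $m\geq2$. Hence $R_m=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rec}]
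Multiply~\eqref{eq:id} by
\[
\prod_{i=1}^{2m}x_i^{\alpha}\,\e^{-x_i}\,\e^{s(x_i\ln x_i-cx_i)}
\]
and integrate each coefficient of $s$ over $(0,\infty)^{2m}$. By symmetry, all terms on a given side have the same integral. The factor $x_J$ raises the exponent of the variables in $J$ to $\alpha+1$. On the left, $I$ and $J$ thus carry the ensembles $+$ and $-$ of the row $t=l$ of Table~\ref{tab}. On the right, $J$ and $I$ carry the ensembles $+$ and $-$ of the row $t=m$. So there are positive constants $C_m$ and $C_l$, not depending on $s$, such that
\[
C_t\,\E\big[(\theta_+-\theta_-)\,\e^{s(Y_++Y_-)}\big]
\]
is the same for $t=m$ and $t=l$, where the two ensembles of a pair are independent. By~\eqref{eq:trace} and $d_+-d_-=t$, this expression equals
\[
\frac{t\,C_t}{1-s}\Big(1+\frac st\big(K_+'(s)-K_-'(s)\big)\Big)\e^{K_+(s)+K_-(s)}=\frac{t\,C_t}{1-s}\,\e^{\Phi(s)} .
\]
Setting $s=0$ gives $mC_m=lC_l$. Cancelling the common factor and taking logarithms proves the claim.
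\end{proof}

With Proposition~\ref{p:rec} in hand, the induction of Section~\ref{sec:ind} gives~\eqref{eq:claim} for all $m\geq1$ and $n>m-1/2$. By Section~\ref{sec:conv}, this proves Proposition~\ref{p:main}.

\end{document}
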